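# How Many Treatment Combinations Must Be Tested? Three Regimes for Extrapolation under a Generalized Sigmoid Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform with $m$ binary treatments can test only a few of their $2^m$ combinations. Under the generalized sigmoid link of Ye et al. (2025), $m+2$ combinations determine the rest, provided every user meets a nondegeneracy condition tied to the design. We ask how many are needed without that condition. We assume a correctly specified link, bounded parameters and outcomes, and a design fixed in advance. For a fixed number of user types, the best worst-case error in the average treatment effects from $n$ users has three regimes. With at most $m+(\frac12-o(1))\log m/\log\log m$ combinations, no estimator is consistent for all populations. From $m+2\lceil\log_2m\rceil+2$ up to $2m-1$ combinations, the optimal rate is exactly $n^{-1/4}$. From $2m+1$ on, it is $n^{-1/2}$, and for odd $m\ge3$ no smaller design attains this rate. The designs that achieve the upper bounds are explicit. For arbitrary covariates, we show that the design with $2m+1$ combinations supports asymptotically normal debiased inference with no invertibility assumption, given nondegenerate noise and first-stage prediction error $o_P(n^{-1/3})$.

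**Key words:** Combinatorial Experiments, Experimental Design, Identification, Minimax Rates, Double Machine Learning

## 1. Introduction

Online platforms run many A/B tests at once and then launch combinations of treatments that were never tested together. Predicting the effect of such a launch requires a model of how treatments interact. In the debiased deep learning (DeDL) framework of Ye et al. (2025), a user's mean outcome is a personal ceiling times a sigmoid of an affine function of the $m$ treatment indicators. Each user has $m+2$ parameters, and those authors show that $m+2$ tested combinations, or *arms*, can identify them.

That guarantee restricts the users. With the control, the $m$ single treatments, and treatments 1 and 2 together, it requires every user to respond to both treatments 1 and 2. If effects vary continuously over a connected covariate space, neither effect may change sign. A platform cannot check this before it experiments.

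Other choices of $m+2$ arms also fail. Table 1 shows two users who agree on all five arms used for training in the field study of Ye et al. (2025). Both respond to all three treatments. The untested combination $(1,0,1)$ raises the first user's outcome by 59% and the second user's by 42%.

**Table 1. Two users whom five arms cannot distinguish**

| Mean outcome | 000 | 100, 001 | 010 | 111 | 101 (untested) |
|---|---|---|---|---|---|
| $2\big/\big(1+2(2/3)^{t_1+t_3}(4/3)^{t_2}\big)$ | 2/3 | 6/7 | 6/11 | 54/59 | 18/17 |
| $1\big/\big(1+\frac12(1/3)^{t_1+t_3}(5/3)^{t_2}\big)$ | 2/3 | 6/7 | 6/11 | 54/59 | 18/19 |

Our research question is therefore: *How many arms must a platform test so that the effect of every combination can be learned, whatever its users' parameters turn out to be?* Counting the unknowns of two competing users suggests about $2m$. This is correct for estimation at the usual rate, but identification needs only about $m$. Our contributions, for a correctly specified link with bounded parameters, are as follows.

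**Identification costs few extra arms, but unboundedly many.** An explicit design with at most $m+2\lceil\log_2m\rceil+2$ arms identifies all effects for every population. No design with $m+O(1)$ arms does so for large $m$: the excess over $m$ is at least of order $\log m/\log\log m$. For designs that contain the control and the single treatments, we determine the least excess up to a factor $2+o(1)$.

**The parametric rate doubles the design.** For a fixed number of user types, every design with fewer than $2m$ arms has worst-case error at least of order $n^{-1/4}$. The small design attains this rate, and $2m+1$ arms attain $n^{-1/2}$. A topological obstruction shows that $2m+1$ is the exact threshold for odd $m\ge3$.

**Inference needs no restriction on who responds to what.** On the design with $2m+1$ arms, a modified DeDL score gives valid confidence intervals for arbitrary covariates, even if some users respond to one treatment or to none. It requires nondegenerate noise and a first stage with prediction error $o_P(n^{-1/3})$.

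Section 2 reviews related work. Section 3 states the results, Section 4 applies them to existing designs, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2. Literature Review

**Debiased inference in structured models.** DeDL builds on Chernozhukov et al. (2018) and Farrell et al. (2020). The theory of Farrell et al. and Ye et al. assumes curvature of the loss and a uniformly invertible conditional Hessian. We determine how many arms these conditions cost, and we show how to dispense with them. Sevi and Laulainen (2026) study minimax prediction of unobserved compositions in linear response classes. Our thresholds come from nonlinearity.

**Identification for all parameter values.** The closest identification result we know is that of Duan et al. (2021). They characterize global identification of a logistic model with unknown floor and ceiling when the covariate support is a Cartesian product, which for binary treatments means all $2^m$ arms. We minimize the support. Phase retrieval has a similar gap between generic and universal recovery (Balan et al. 2006). If the ceiling were known, our problem would reduce to rank-one tensor completion (Kahle et al. 2017, Cifuentes and Li 2025).

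**Small factorial designs.** The arm patterns we use have appeared before, for other purposes. Our larger design is the screening design of Cotter (1979) with one run removed. Our smaller design adds the single treatments to a binary code with complements, which Yu et al. (2026) use to recover nests in nested logit models. The counting step behind our $2m$ bound parallels the run-size bound for resolution IV designs (Webb 1968, Margolin 1969). To our knowledge, the guarantees under the sigmoid link and the thresholds below are new.

**Proof techniques.** We pass from a modulus of continuity to minimax rates in the manner of Donoho and Liu (1991). The identification lower bound combines a penalty argument for second-order index conditions (Arutyunov 2000, Agrachev and Sachkov 2004) with the linear independence method for set pairs (Frankl 1982).

## 3. Designs That Work for Every Population

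### 3.1. The Setup

Fix $m\ge3$ and $B\ge2$, and let $Q=\{0,1\}^m$. We use the Generalized Sigmoid Form II of Ye et al. (2025):
$$G_\theta(t)=a\,\sigma(v(t)),\qquad v(t)=\theta_0+\sum_{j=1}^m\theta_jt_j,\qquad \sigma(u)=\frac1{1+e^{-u}}.$$
The parameter $\theta=(\theta_0,\dots,\theta_m,a)$ lies in $\Theta=[-B,B]^{m+1}\times[1/B,B]$. We call $a$ the *ceiling* and $\theta_1,\dots,\theta_m$ the *slopes*. For any affine function $v$, let $v_{[1]}\ge v_{[2]}$ be its two largest absolute slopes.

A *design* is a nonempty set $D\subseteq Q$. We observe $n$ i.i.d. copies of $(X,T,Y)$, where $T$ is uniform on $D$ and independent of $X$, $|Y|\le2B$, and
$$\mathbb E[Y\mid X,T]=G_{\theta^*(X)}(T)$$
for an unknown measurable map $\theta^*$ into $\Theta$. The average treatment effect (ATE) of $t\in Q$ is
$$\mu(t)=\mathbb E\big[G_{\theta^*(X)}(t)-G_{\theta^*(X)}(0)\big].$$

Write $\|f\|_D=\max_{t\in D}|f(t)|$ and $\|f\|=\|f\|_Q$. The worst-case extrapolation error of a design is
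$$\omega_D(\delta)=\sup\big\{\|G_\theta-G_{\theta'}\|:\ \theta,\theta'\in\Theta,\ \|G_\theta-G_{\theta'}\|_D\le\delta\big\}.$$
We call $D$ *identifying* if $\omega_D(0)=0$. We call it *stable* if, for some $C$, $\omega_D(\delta)\le C\delta$ for all $\delta\ge0$. Positive constants $c,C$ may change from line to line and depend only on $m$ and $B$, unless we say otherwise.

### 3.2. Two Designs

Identify an arm with the set of treatments it switches on, and let $[m]=\{1,\dots,m\}$. Both designs contain $\emptyset$, $[m]$, and all singletons.

- The **code design** $D_{\rm code}$ gives the treatments distinct binary labels of length $\lceil\log_2m\rceil$. For each digit, it adds the set of treatments whose label has a one there, and the complement of that set. It has at most $m+2\lceil\log_2m\rceil+2$ arms.
- The **paired design** $D_{\rm pair}$ adds $[m]\setminus\{j\}$ for $j=1,\dots,m-1$. It has $2m+1$ arms.

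**Proposition 1 (Sufficiency).** *For all $\delta\ge0$, $\omega_{D_{\rm code}}(\delta)\le C\sqrt\delta$ and $\omega_{D_{\rm pair}}(\delta)\le C\delta$.*

The code design is small because each extra arm does two jobs. Suppose two users with different ceilings agree on the design. A pair of complementary arms forces the slopes in one of the two sets to sum to zero. By strict convexity, the arm for that set then forces each of those slopes to be zero. At most one slope survives, and in that case the ceiling does not matter for extrapolation.

### 3.3. Lower Bounds

**Proposition 2 (Cost of Identification).** *Let $D$ be identifying, with $|D|=m+1+k$.*

*(a) We have $k\ge2$.*

*(b) If $D$ contains the control and all single treatments, then $|D|\ge m+\log_2m$.*

*(c) In all cases, $m\le2(2k+2)^3(3k)^{2k}$. Hence $k\ge(\frac12-o(1))\log m/\log\log m$ as $m\to\infty$.*

Part (c) is the difficult one. In an arbitrary design, no treatment need have an arm of its own, so the pigeonhole argument for (b) is unavailable.

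**Proposition 3 (Cost of Stability).** *If $|D|<2m$, or if $|D|=2m$ and $m$ is odd, then $\omega_D(\delta)\ge c\sqrt\delta$ for $0\le\delta\le1$.*

The hard users have one strong response and several weak ones. Against such users, each treatment must be on in at least $m$ arms and off in at least $m$ arms.

### 3.4. The Three Regimes

Fix an integer $K\ge1$, and consider all populations as in Section 3.1 in which $X$ takes at most $K$ values. For a budget of $N$ arms, define
$$\mathcal R_n(N)=\min_{|D|\le N}\ \inf_{\hat\mu}\ \sup_{\text{populations}}\ \mathbb E\max_{t\in Q}|\hat\mu(t)-\mu(t)|.$$

**Theorem 1 (Minimax Rates).** *As $n\to\infty$, with constants that depend on $m$, $B$, and $K$:*

*(a) $\mathcal R_n(N)\asymp1$ if $N\le m+2$, or if $N=m+1+k$ with $k\ge2$ and $2(2k+2)^3(3k)^{2k}<m$.*

*(b) $\mathcal R_n(N)\asymp n^{-1/4}$ if $m+2\lceil\log_2m\rceil+2\le N\le2m-1$. For odd $m$, the upper limit may be raised to $2m$.*

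*(c) $\mathcal R_n(N)\asymp n^{-1/2}$ if $N\ge2m+1$.*

*For odd $m$, the least budget that attains the rate $n^{-1/2}$ is exactly $2m+1$. For even $m$, it is $2m$ or $2m+1$.*

The range in (b) is nonempty for every $m\ge11$. The lower bounds use homogeneous populations, and they hold for any allocation of traffic among the arms.

### 3.5. Estimation and Inference with General Covariates

The DeDL score inverts the conditional Hessian
$$\Lambda_D(\theta)=\frac2{|D|}\sum_{s\in D}\nabla_\theta G_\theta(s)\,\nabla_\theta G_\theta(s)'.$$
Our next result shows that both of our designs make this matrix invertible whenever the full factorial design does.

**Proposition 4 (Invertibility and Curvature).**

*(a) If $v_{[2]}=0$, then $\Lambda_D(\theta)$ is singular for every design $D$.*

*(b) Let $D$ be $D_{\rm code}$ or $D_{\rm pair}$, and let $\gamma>0$. There is $c_\gamma>0$ such that every $\theta\in\Theta$ with $v_{[2]}\ge\gamma$ satisfies $\Lambda_D(\theta)\succeq c_\gamma I$ and $\|G_{\theta'}-G_\theta\|_D\ge c_\gamma|\theta'-\theta|$ for all $\theta'\in\Theta$.*

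*(c) If $\Lambda_D(\theta)$ is invertible for every $\theta\in\Theta$ with $v_{[2]}>0$, then $D$ obeys all three bounds of Proposition 2.*

Part (b) supplies the two conditions that the DeDL theory draws from the design. It asks only that each user respond appreciably to two treatments, which may differ across users.

On a stable design, even that requirement can be removed. Let $\hat\theta(\cdot)$ be any $\Theta$-valued estimate fitted on an independent sample. Write $\hat G_x=G_{\hat\theta(x)}$, and let
$$\rho_n^2=\mathbb E\big[(\hat G_X(T)-G_{\theta^*(X)}(T))^2\ \big|\ \hat\theta\big]$$
be its squared prediction error on the tested arms.

**Theorem 2 (Inference without Invertibility).** *Let $D$ be stable, for example $D=D_{\rm pair}$, and fix $t\ne0$. There are bounded measurable weights $\lambda:\Theta\to\mathbb R^D$, constructed in Appendix A.7, with the following property. Let $\hat\mu(t)$ and $\hat\Psi$ be the sample mean and variance of*
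$$\psi=\hat G_X(t)-\hat G_X(0)+|D|\,\lambda_T(\hat\theta(X))\,\big(Y-\hat G_X(T)\big).$$

*(a) For every population, $\big|\mathbb E[\psi\mid\hat\theta]-\mu(t)\big|\le C\rho_n^{3/2}$.*

*(b) Along any sequence of populations for which $\operatorname{Var}(Y\mid X,T)$ is bounded below by a positive constant and $\rho_n=o_P(n^{-1/3})$,*
$$\sqrt n\,\hat\Psi^{-1/2}\big(\hat\mu(t)-\mu(t)\big)\to_d\mathcal N(0,1).$$

The score equals the DeDL score except when one fitted treatment effect dominates all the others, or all fitted effects vanish. The theorem does not require $\hat\theta$ to converge to $\theta^*$, which need not be identified. In exchange, it asks for a faster first stage than the usual $o_P(n^{-1/4})$. We do not claim efficiency.

## 4. Application to Existing Designs

Ye et al. (2025) train on two designs of size $m+2$. By Proposition 2(a), neither identifies all effects for every population. This does not contradict their identification theorem, whose Assumption 4(d) needs a treatment that is switched on and off against two different backgrounds, together with a nondegeneracy condition.

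- Their synthetic design has such a treatment, and the nondegeneracy condition excludes users with $\theta_1\theta_2=0$.
- Their field design has no such treatment, and Table 1 exhibits the resulting ambiguity.

Their field implementation shares one ceiling across users, so heterogeneity may resolve the ambiguity in their data. It cannot do so for every population, because each row of Table 1 can be an entire population.

For planning, take $m=100$. A platform that runs the control and the single treatments needs at least 107 arms for universal identification, and 116 suffice. With those 116 arms, the DeDL conditions hold if every user responds appreciably to some two treatments. For uniform root-$n$ estimation with no such assumption, 200 arms are necessary and 201 suffice.

## 5. Conclusion

Under the generalized sigmoid link, $m+2$ arms identify nondegenerate users, slightly more identify all users, and about twice as many are needed for uniform root-$n$ estimation.

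Two gaps remain. For arbitrary designs, our bounds on the excess needed for identification differ by a factor of order $\log\log m$. For even $m$, we have not decided whether $2m$ arms can be stable. In addition, our rates are for fixed $m$ and $B$, and we have not optimized their constants. Designs chosen adaptively are not covered.

## Appendix A: Technical Details

### A.1. Reduction to a Convex Function

Say that $D$ *spans* if no nonzero affine function vanishes on it. In that case $\|\ell\|\le C\|\ell\|_D$ for all affine $\ell$. A design that does not span is not identifying, since we can add to $v$ a small affine function that vanishes on $D$. Put
$$\operatorname{dist}_D(f)=\min_{\ell\text{ affine}}\|f-\ell\|_D.$$

Suppose $c\le h''\le C$ on the relevant interval. Integrating twice gives
$$h(u+p+q)-h(u+p)-h(u+q)+h(u)=pq\,\bar h,\qquad c\le\bar h\le C.\tag{1}$$
For affine $v$ with bounded coefficients, it follows that
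$$\operatorname{dist}_Q(h(v))\asymp v_{[1]}v_{[2]}.\tag{2}$$
For the lower bound, apply (1) to the two largest slopes and note that the contrast annihilates affine functions. For the upper bound, subtract the affine interpolant at the control and the singletons. What remains is a telescoping sum of terms (1) with $p=\theta_jt_j$ and $q=\sum_{l<j}\theta_lt_l$.

Now take $\theta,\theta'\in\Theta$ with $a\le a'$. Put $\eta=1-a/a'$ and $h_\eta(u)=\eta^{-1}\log(1+\eta e^u)$, with $h_0=\exp$. On bounded intervals, $h_\eta''(u)=e^u/(1+\eta e^u)^2$ is bounded above and below, uniformly in $\eta\in[0,1]$. Direct calculation gives
$$\operatorname{logit}(G_\theta/a')-\operatorname{logit}(G_{\theta'}/a')=\ell-\eta h_\eta(v),\qquad \ell=\log(1-\eta)+v-v'.$$
Both arguments of the logit stay in a compact subinterval of $(0,1)$. Hence, pointwise on $Q$,
$$|G_\theta-G_{\theta'}|\asymp|\ell-\eta h_\eta(v)|.\tag{3}$$

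**Lemma 1.** *Let $D$ span.*

*(a) With $\theta,\theta',\eta$ as above and $\delta=\|G_\theta-G_{\theta'}\|_D$,*
$$\eta\operatorname{dist}_D(h_\eta(v))\le C\delta,\qquad \|G_\theta-G_{\theta'}\|\le C(\delta+\eta\,v_{[1]}v_{[2]}).$$

*(b) Let $h(u)=\log(1+e^u)$. There is $r>0$ such that, for every affine $y$ with coefficients in $[-2r,2r]$, some $\theta,\theta'\in\Theta$ satisfy*
$$\|G_\theta-G_{\theta'}\|_D\le C\operatorname{dist}_D(h(y)),\qquad \|G_\theta-G_{\theta'}\|\ge c\,y_{[1]}y_{[2]}.$$

*Proof.* (a) The first bound follows from (3). For the second, use (2) to choose an affine $\ell_0$ with $\|h_\eta(v)-\ell_0\|\le Cv_{[1]}v_{[2]}$. Then
$$\|\ell-\eta\ell_0\|\le C\|\ell-\eta\ell_0\|_D\le C(\delta+\eta\,v_{[1]}v_{[2]}),$$
and (3) applies again.

(b) Let $\ell$ attain $\operatorname{dist}_D(h(y))$. Since $D$ spans, $\ell$ tends to the constant $\log2$ as $y\to0$. Take $a=1$, $v=y+\log2$, $a'=2$, and $v'=y-\ell$. These parameters lie in $\Theta$ when $r$ is small. Relation (3) becomes $|G_\theta-G_{\theta'}|\asymp|\ell-h(y)|$, and (2) finishes the proof. □

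### A.2. Proof of Proposition 1

Let $h=h_\eta$ and $\epsilon=\operatorname{dist}_D(h(v))$. We show that
$$v_{[2]}^2\le C\epsilon\ \text{ for }D_{\rm code},\qquad v_{[1]}v_{[2]}\le C\epsilon\ \text{ for }D_{\rm pair}.\tag{4}$$
By Lemma 1(a), $\eta\epsilon\le C\delta$. So (4) gives $\eta\,v_{[1]}v_{[2]}\le C\sqrt\delta$ for the first design and $\eta\,v_{[1]}v_{[2]}\le C\delta$ for the second. The second bound of Lemma 1(a) then proves the proposition, since $\delta\le B$.

Write $\theta(S)=\sum_{j\in S}\theta_j$ and $f(u)=h(\theta_0+u)-h(\theta_0)-h'(\theta_0)u$. Then $f(u)\asymp u^2$ and $|f'(u)|\le C|u|$. Any contrast among tested arms that annihilates affine functions is $O(\epsilon)$ when applied to $h(v)$. Comparing an arm $S\in D$ with the control and the singletons gives
$$\Big|f(\theta(S))-\sum_{j\in S}f(\theta_j)\Big|\le C\epsilon,\qquad\text{so}\qquad\sum_{j\in S}\theta_j^2\le C\big(\theta(S)^2+\epsilon\big).\tag{5}$$
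If both $S$ and $S^c$ are tested, then (1) on the arms $\emptyset,S,S^c,[m]$ gives
$$|\theta(S)\,\theta(S^c)|\le C\epsilon.\tag{6}$$

*Code design.* Some tested pair $S,S^c$ separates the indices of the two largest slopes. By (6), one of the two sets, say $S$, has $\theta(S)^2\le C\epsilon$. By (5), every slope in $S$ has square at most $C\epsilon$. Hence $v_{[2]}^2\le C\epsilon$.

*Paired design.* Let $s=\theta([m])$, and let $M\ge1$ be a large constant. By (5), $v_{[1]}^2\le C(s^2+\epsilon)$. This settles the case $s^2\le M\epsilon$.

Suppose $s^2>M\epsilon$. Then $v_{[1]}\le C|s|$. By (6), each $\theta_j$ with $j<m$ is within $\zeta=C\epsilon/|s|$ of $0$ or of $s$. If it is within $\zeta$ of $s$, then $|f(\theta_j)-f(s)|\le C\epsilon$. Two such indices would give $f(s)\ge2f(s)-C\epsilon$ by (5), and hence $s^2\le C\epsilon$ with $C$ independent of $M$. Taking $M>C$ excludes this.

If there is no such index, all slopes but $\theta_m$ are at most $\zeta$ in absolute value. If there is exactly one, then $|\theta_m|\le(m-1)\zeta$. In either case $v_{[2]}\le m\zeta$, and so $v_{[1]}v_{[2]}\le C\epsilon$. □

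### A.3. Proof of Proposition 2

Let $L\subseteq\mathbb R^D$ be the space of restrictions of affine functions. Put $\mathcal K=L^\perp$, and let $P$ be the orthogonal projection onto $\mathcal K$. An identifying design spans, so $\dim\mathcal K=k$. By Lemma 1(b), it has the following property with $h(u)=\log(1+e^u)$.

> **(R)** There is $r>0$ such that every affine $y$ with coefficients in $[-2r,2r]$ and $Ph(y)=0$ has at most one nonzero slope.

We use only spanning, (R), and the fact that $h$ is smooth with $h''>0$.

**Parts (a) and (b).** Suppose that for three treatments, say 1, 2, 3, the vectors $F(u)=Ph(u_1t_1+u_2t_2+u_3t_3)$ all lie on one line through the origin. We have
$$F(u_1,u_2,0)=\big[h(u_1+u_2)-h(u_1)-h(u_2)+h(0)\big]\,P(t_1t_2).$$
By (1), the bracket has the sign of $u_1u_2$. So $F$ vanishes somewhere on the path $(r,r\cos\varphi,r\sin\varphi)$, $0\le\varphi\le\pi$. Every point of this path has at least two nonzero coordinates, which contradicts (R). This proves (a), because the supposition holds when $k\le1$.

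For (b), suppose treatments 1, 2, 3 are on in exactly the same subset of the $k$ additional arms. On $D$, the function $h(u_1t_1+u_2t_2+u_3t_3)$ differs from its affine interpolant at the control and singletons by a multiple of the indicator of that subset. So $F$ again takes values on a line. Each of the $2^k$ subsets can thus serve at most two treatments, and $m\le2^{k+1}$.

**Part (c).** A *half* is a set $\{t\in D:t_j=\alpha\}$ with $j\in[m]$ and $\alpha\in\{0,1\}$. Every half is nonempty, and every element of $\mathcal K$ sums to zero over it. We first find elements of $\mathcal K$ with few negative entries. We then use them to assign each treatment a short description.

**Lemma 2.** *Fix a treatment $i$ and arms $p^0,p^1\in D$ with $p_i^\alpha=\alpha$. Put $D'=D\setminus\{p^0,p^1\}$. There is a set $E\subseteq D'$ with $|E|\le2k$ and the following properties.*

*(i) Some element of $\mathcal K$ is strictly positive on $D'\setminus E$.*

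*(ii) For every $U\subseteq D'$ with $U\not\subseteq E$, there are $\alpha\in\{0,1\}$ and $\phi\in\mathcal K$ such that $\phi|_U$ is nonzero, is supported on $\{t_i=\alpha\}$, and is nonnegative on $U\setminus E$.*

*Proof.* Let $W=\{w\in L:w(p^0)=w(p^1)=0\}$. Since $W\cap\operatorname{span}(1,t_i)=\{0\}$, property (R) shows that $w=0$ is the only zero of $Ph(rt_i+w)$ in a small closed ball of $W$. For $\nu=1,2,\dots$, let $w^\nu$ minimize
$$\tfrac12|Ph(rt_i+w)|^2-\tfrac1{2\nu}|w|^2$$
over that ball, where $|\cdot|$ is the Euclidean norm. The minimum is at most zero, so $w^\nu\to0$. Thus $w^\nu$ is interior for large $\nu$. Put $y^\nu=rt_i+w^\nu$ and $\phi^\nu=Ph(y^\nu)\in\mathcal K$. Products of vectors below are entrywise.

The first-order condition says that $\phi^\nu h'(y^\nu)-w^\nu/\nu$ is orthogonal to $W$. The space $W^\perp$ is spanned by $\mathcal K$ and the unit vectors at $p^0$ and $p^1$. Hence
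$$\phi^\nu h'(y^\nu)-w^\nu/\nu\quad\text{agrees on $D'$ with an element of }\mathcal K.\tag{7}$$
The second-order condition says that, for all $\xi\in W$,
$$|P(h'(y^\nu)\xi)|^2+\sum_{t\in D}\big(\phi^\nu_th''(y^\nu_t)-1/\nu\big)\xi_t^2\ge0.$$
Let $E_\nu$ be the set of $t\in D'$ at which the coefficient of $\xi_t^2$ is negative. If $|E_\nu|>2k$, then some nonzero $\xi$ supported on $E_\nu$ solves the $2k$ equations $P\xi=0$ and $P(h'(y^\nu)\xi)=0$. This $\xi$ lies in $W$ and violates the inequality. So $|E_\nu|\le2k$.

Pass to a subsequence on which $E_\nu=E$ is constant. Then $\phi_t^\nu\ge c/\nu$ on $D'\setminus E$, which proves (i).

For (ii), let $M_\nu=\max_{t\in U}|\phi_t^\nu|$, so that $M_\nu\ge c/\nu$. Along a further subsequence, $\phi^\nu|_U/M_\nu$ tends to a nonzero vector $g$ that is nonnegative on $U\setminus E$. Since $w^\nu/(\nu M_\nu)\to0$, the vector in (7), divided by $M_\nu$, tends on $U$ to $h'(rt_i)g$. The restrictions of $\mathcal K$ to $U$ form a closed subspace, which therefore contains $g$ and $h'(rt_i)g$. As $h'(r)\ne h'(0)$, it contains $t_ig$ and $(1-t_i)g$. At least one of these is nonzero. □

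*Step 1 (A common starting set).* Apply Lemma 2(i) to any one treatment, and put $E_*=E\cup\{p^0,p^1\}$. Then $|E_*|\le2k+2$. The set $E_*$ meets every half, because a strictly positive vector cannot sum to zero. For each treatment $i$, we can therefore choose its arms $p^0,p^1$ in $E_*$. Let $E_i$ be the set that Lemma 2 gives for this choice.

*Step 2 (States).* A *state* is a pair $S=(S^0,S^1)$ of nonempty subsets of $D$ that some treatment fits. Here $i$ *fits* $S$ if $t_i=0$ on $S^0$ and $t_i=1$ on $S^1$. Let $J(S)$ be the set of treatments that are constant on $S^0$ and constant on $S^1$. The *closure* of $S$ replaces each $S^\alpha$ by all arms of $D$ that agree with $S^\alpha$ in every coordinate in $J(S)$. Closure is idempotent and monotone under componentwise inclusion, and it preserves the fitting treatments.

Start treatment $i$ at the closure of $(\{p^0\},\{p^1\})$. At a closed state $S$, put $U=D\setminus(S^0\cup S^1)$, and stop if $U\subseteq E_i$. Otherwise take $\alpha$ and $\phi$ from Lemma 2(ii), and put
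$$Z=\{t\in U:\phi_t\ne0\},\qquad A=\{t\in U:\phi_t<0\}\subseteq E_i.$$
The *successor* $\tilde S$ is obtained by adding $A$ to $S^\alpha$ and taking the closure. Treatment $i$ fits $\tilde S$. We claim that
$$Z\subseteq\tilde S^\alpha.\tag{8}$$

First, $\phi$ sums to zero over $S^{1-\alpha}$. Indeed, it sums to zero over the half $\{t_i=1-\alpha\}$ and vanishes on the part of that half in $U$. Now let treatment $j$ be constant on $S^{1-\alpha}$ and equal to $\beta$ on $S^\alpha\cup A$. The half $\{t_j\ne\beta\}$ consists of all or none of $S^{1-\alpha}$, together with a subset of $U\setminus A$. On that subset $\phi$ is nonnegative and sums to zero, so it vanishes. Thus $t_j=\beta$ on $Z$, which proves (8).

Since $Z\subseteq U$ is nonempty and $S$ is closed, (8) forces $A\ne\emptyset$. The sets $A$ used in successive steps are disjoint subsets of $E_i$. Their sizes therefore total at most $2k$, and the process stops.

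*Step 3 (Few successors).* Fix a closed state $S$, a side $\alpha$, and a size $e=|A|$. Let $\tilde S_1,\dots,\tilde S_M$ be the distinct successors that arise with these data from any of the treatments. Choose witnesses $(\phi^l,A_l,Z_l)$ for each. Define homogeneous polynomials of degree $e$ on $\mathcal K$ by
$$\Pi_l(\phi)=\prod_{t\in A_l}\phi_t.$$
Then $\Pi_l(\phi^l)\ne0$. If $\Pi_l(\phi^{l'})\ne0$, then $A_l\subseteq Z_{l'}\subseteq\tilde S_{l'}^\alpha$ by (8), and monotonicity of closure gives $\tilde S_l\subseteq\tilde S_{l'}$.

Order the successors compatibly with inclusion. The matrix $(\Pi_l(\phi^{l'}))$ is then triangular with nonzero diagonal. So the polynomials are linearly independent, and
$$M\le\binom{k+e-1}{e}\le k^e.$$

*Step 4 (Counting).* There are at most $(2k+2)^2$ starting states. For each total size $s\ge0$, there are at most $3^s$ sequences of sides and positive sizes with that total. By Step 3, each sequence yields at most $k^s$ paths from a given start. The number of terminal states is therefore at most
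$$(2k+2)^2\sum_{s=0}^{2k}(3k)^s\le2(2k+2)^2(3k)^{2k}.$$
At a terminal state, $|U|\le2k$. The indicators of its fitting treatments and the constant function are linearly independent on $D$, and they are constant on $S^0$ and on $S^1$. So at most $|U|+1\le2k+1$ treatments fit it. Every treatment fits its own terminal state, which proves (c). □

### A.4. Proof of Proposition 3

We may assume that $D$ is identifying. Let $h$ and $r$ be as in Lemma 1(b). Call the half $\{t_i=\alpha\}$ *full* if no nonzero affine function of the other $m-1$ coordinates vanishes on it.

Suppose some half is not full, with witness $w$. The half is nonempty, so $w$ has a nonzero slope. For small $s>0$, put $y=rt_i+sw$. Then
$$h(y)=h(rt_i)+s\,h'(rt_i)\,w+O(s^2).$$
The first term is affine. On $D$, the second equals the affine function $s\,h'(r(1-\alpha))\,w$. Thus $\operatorname{dist}_D(h(y))\le Cs^2$, while $y_{[1]}y_{[2]}\ge cs$. Lemma 1(b), with $s$ a small multiple of $\sqrt\delta$, gives $\omega_D(\delta)\ge c\sqrt\delta$. In particular, every half of a stable design is full.

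Now suppose every half is full. Each then has at least $m$ arms, so $|D|\ge2m$. Moreover, for each $i$,
$$1,\ t_1,\dots,t_m,\ \ t_it_j\ (j\ne i)\quad\text{are linearly independent on }D.\tag{9}$$
It remains to exclude $|D|=2m$ with $m$ odd. In that case $\dim\mathcal K=m-1$.

The function $h(u)-u/2$ is even. So $F(u)=Ph(\sum_ju_jt_j)$ is even on the sphere $|u|=r$, and it defines a smooth map $\mathbb{RP}^{m-1}\to\mathcal K\cong\mathbb R^{m-1}$. By (R), its zeros are exactly the $m$ coordinate axes. At axis $i$, its derivative in the tangent direction $\xi$ is
$$\big(h'(r)-h'(0)\big)\,P\Big(\sum_{j\ne i}\xi_jt_it_j\Big),$$
which is invertible by (9). So $0$ is a regular value with $m$ preimages.

Consider a smooth map from a compact manifold without boundary to a connected manifold of the same dimension. The number of preimages modulo 2 is the same at all regular values (Milnor 1965, §4). Our map has compact image, so some value has no preimage. Hence $m$ is even, a contradiction. □

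### A.5. Proof of Theorem 1

*Lower bounds.* Take homogeneous populations with parameters $\theta$ and $\theta'$, and let $Y\in\{-2B,2B\}$ have the required mean. The probability of $Y=2B$ lies in $[1/2,3/4]$. With $\Delta=G_\theta-G_{\theta'}$, the Kullback–Leibler divergence between the two samples is at most $Cn\|\Delta\|_D^2$. The two ATE vectors differ by
$$\max_t|\Delta(t)-\Delta(0)|\ge\tfrac12\big(\|\Delta\|-\|\Delta\|_D\big).$$
If the divergence is at most $C$, every test has an error probability of at least $e^{-C}/4$ (Tsybakov 2009, Theorem 2.2). So the risk under $D$ is at least $c\,(\omega_D(n^{-1/2})-n^{-1/2})$. Propositions 2 and 3 now give the lower bounds in (a) and (b). Proposition 3 also gives the necessity claims in the last sentence of the theorem. For (c), let $\theta$ and $\theta'$ differ by $n^{-1/2}$ in $\theta_1$.

*Upper bounds.* In (a), take $\hat\mu=0$. Otherwise, let $p_x$ be the probability of type $x$. Let $\bar Y_x(s)$ be the mean outcome of that type in arm $s$, set to zero if the cell is empty. Choose $\hat\theta(x)\in\Theta$ to minimize $\|\bar Y_x-G_\theta\|_D$, and put $\delta_x=\|G_{\hat\theta(x)}-G_{\theta^*(x)}\|_D$.

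Then $\delta_x\le2\|\bar Y_x-G_{\theta^*(x)}\|_D$. The cell counts are binomial and the outcomes are bounded, so $\mathbb E\delta_x^2\le C/(np_x)$. Hence $\sum_xp_x\mathbb E\delta_x^2\le CK/n$. The plug-in estimator with empirical type frequencies $\hat p_x$ has error at most
$$2\sum_xp_x\,\omega_D(\delta_x)+B\sum_x|\hat p_x-p_x|.$$
By Proposition 1 and Jensen's inequality, its expectation is $O(n^{-1/4})$ under $D_{\rm code}$ and $O(n^{-1/2})$ under $D_{\rm pair}$. □

### A.6. Proof of Proposition 4

Divide the components of $\nabla_\theta G_\theta$ by the positive function $a\sigma'(v)$. The results are $1,t_1,\dots,t_m$ and $(1+e^v)/a$. So $\Lambda_D(\theta)$ is invertible exactly when $D$ spans and $\operatorname{dist}_D(e^v)>0$. Part (a) now follows from (2). The hypothesis of (c) gives spanning and (R) with $h=\exp$, so Section A.3 applies.

For (b), the bounds (4) with $h_0=\exp$ give invertibility whenever $v_{[2]}>0$. The set $\Theta_\gamma=\{\theta\in\Theta:v_{[2]}\ge\gamma\}$ is compact, which makes the eigenvalue bound uniform.

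Suppose the curvature bound fails along pairs $\theta^\nu\in\Theta_\gamma$ and $\theta'^\nu\in\Theta$. Pass to limits $\theta$ and $\theta'$. Their responses agree on $D$, and hence on $Q$ by Proposition 1. The common response depends on at least two treatments, so both parameters have at least two nonzero slopes. By (2) and (3), $\eta=0$, and hence $\theta=\theta'$. A limit of the unit vectors $(\theta'^\nu-\theta^\nu)/|\theta'^\nu-\theta^\nu|$ is then a null vector of $\Lambda_D(\theta)$, a contradiction. □

### A.7. Proof of Theorem 2

**Lemma 3.** *Let $D$ be stable. For each $\hat\theta\in\Theta$, there is a linear space $\mathcal V(\hat\theta)$ of functions on $Q$ that contains the components of $\nabla_\theta G_{\hat\theta}$ and has the following properties.*

*(i) $\|f\|\le C\|f\|_D$ for all $f\in\mathcal V(\hat\theta)$.*

*(ii) For every $\theta\in\Theta$, the function $\Delta=G_\theta-G_{\hat\theta}$ is within $C\|\Delta\|_D^{3/2}$ of $\mathcal V(\hat\theta)$ in the norm $\|\cdot\|$.*

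*Proof.* Put
$$\kappa=ae^{\theta_0},\qquad z_j=e^{-\theta_j}-1,\qquad b_j=z_j/\kappa,\qquad b_0=1/a+1/\kappa.$$
Then $(b,\kappa)$ are smooth coordinates for $\theta$. Relabel the treatments so that $|\hat b_1|\le\dots\le|\hat b_m|$, breaking ties by index. The reciprocal response $R=1/G_\theta$ equals
$$\Gamma(b,z)=b_0+\sum_{j=1}^mb_jt_j\prod_{l<j}(1+z_lt_l).$$
Regard $\Gamma$ as a polynomial in the $2m$ free variables $b_0,\dots,b_m,z_1,\dots,z_{m-1}$. It is linear in $b$.

Write $\epsilon=|\hat b_m|$ and $\delta=\|\Delta\|_D$. Let $db$, $dz$, and $d\kappa$ denote the differences between the values at $\theta$ and at $\hat\theta$. Stability gives $\|R-\hat R\|\le C\delta$. Each $b_j$ is a fixed linear combination of values of $R$. So is each $b_mz_j$ with $j<m$, since it is the interaction contrast of treatments $j$ and $m$. Hence
$$|db|\le C\delta,\qquad\epsilon|dz|\le C\delta.$$
Also $|dz|\le|z|+|\hat z|\le C(\epsilon+\delta)$, and $|dz|\le C$. Combining these bounds gives $|dz|^2\le C\delta$.

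Since $\Gamma$ is linear in $b$, its first-order Taylor remainder is $O(|db||dz|+\epsilon|dz|^2)$. Therefore
$$R-\hat R=\sum_{j=0}^mdb_j\,\partial_{b_j}\Gamma+\sum_{j=1}^{m-1}dz_j\,\partial_{z_j}\Gamma+O(\delta^{3/2}),\tag{10}$$
where the derivatives are taken at $(\hat b,\hat z)$. Fix a small constant $\tau>0$.

*Case 1: $|\hat b_{m-1}|<\tau\epsilon$.* Let $V$ be the span of the $2m$ derivatives in (10). By the chain rule, it contains the components of $\nabla_\theta R$ at $\hat\theta$. We have $\hat z_l=O(\tau)$ for $l<m$, so
$$\partial_{b_0}\Gamma=1,\qquad\partial_{b_j}\Gamma=t_j+O(\tau),\qquad\partial_{z_j}\Gamma/\hat b_m=t_jt_m+O(\tau).$$
A stable design satisfies (9). So for sufficiently small $\tau$, we have $\|f\|\le C\|f\|_D$ on $V$. Fix such a $\tau$.

*Case 2: $|\hat b_{m-1}|\ge\tau\epsilon$.* Let $V$ be the span of the components of $\nabla_\theta R$ at $\hat\theta$. Differentiating the stability inequality gives $\|f\|\le C\|f\|_D$ on $V$ at interior points of $\Theta$. By continuity, the same holds on the boundary. Now write
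$$dz_j=\hat\kappa\,db_j+\hat b_j\,d\kappa+d\kappa\,db_j.$$
Taking $j=m-1$ shows that $\epsilon|d\kappa|\le C\sqrt\delta$. Since $\partial_{z_j}\Gamma=O(\epsilon)$, the terms $d\kappa\,db_j$ contribute $O(\delta^{3/2})$ to (10). The remaining linear terms form the derivative of $R$ in the direction $(db,d\kappa)$, which lies in $V$.

In both cases, $R-\hat R$ is within $C\delta^{3/2}$ of $V$. Finally, $\Delta=-G_{\hat\theta}^2(R-\hat R)+O(\delta^2)$. So $\mathcal V(\hat\theta)=G_{\hat\theta}^2\,V$ has the stated properties. □

Define $\lambda(\hat\theta)\in\mathbb R^D$ as the vector of least Euclidean norm such that
$$\sum_{s\in D}\lambda_s(\hat\theta)f(s)=f(t)-f(0)\qquad\text{for all }f\in\mathcal V(\hat\theta).$$
By Lemma 3(i), it exists and $|\lambda|\le C$. It is measurable, because it is computed by a pseudoinverse from a measurable spanning set. Taking $f=\partial_{\theta_j}G_{\hat\theta}$ for some $j$ with $t_j=1$ shows that $|\lambda|\ge c$. In Case 2, when $\Lambda_D(\hat\theta)$ is invertible, these weights give the DeDL score.

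Let $\Delta_x=G_{\theta^*(x)}-\hat G_x$. Then
$$\mathbb E[\psi\mid\hat\theta]-\mu(t)=\mathbb E\Big[\sum_{s\in D}\lambda_s(\hat\theta(X))\Delta_X(s)-\Delta_X(t)+\Delta_X(0)\ \Big|\ \hat\theta\Big].$$
By Lemma 3(ii), the integrand is at most $C\|\Delta_X\|_D^{3/2}$ in absolute value. Jensen's inequality and the bound $\mathbb E[\|\Delta_X\|_D^2\mid\hat\theta]\le|D|\rho_n^2$ prove (a).

For (b), the bias is $o_P(n^{-1/2})$ by (a). Conditionally on $\hat\theta$, the scores are i.i.d. and uniformly bounded. Their variance is bounded away from zero, because $|\lambda|\ge c$ and $\operatorname{Var}(Y\mid X,T)$ is bounded below. The Berry–Esseen theorem, and Chebyshev's inequality for $\hat\Psi$, therefore apply with constants that do not depend on $\hat\theta$ or on the population. This gives the stated limit. □
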